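# Data-driven tube MPC is min-max optimal up to a constant factor in the model error for generic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear model predictive control (MPC) with terminal conditions and polytopic constraints. Predictions use a data-driven surrogate, such as a re-lifted Koopman model, with Lipschitz derivative and uniform one-step error $\varepsilon$. We compare a scheme that optimizes one ellipsoidal tube with the best causal controller that knows the surrogate and a uniform error bound. For an open and dense set of $C^2$ discrete-time plants with invertible state Jacobian, and for small $\varepsilon$, we prove the following. Whenever some controller safely reaches the terminal region in $N$ steps despite errors of size $C\varepsilon$, tube MPC with horizon $N+1$ is feasible and exponentially stabilizing, and its cost exceeds the worst-case cost of that controller at most slightly. The constant $C$ does not depend on $N$, and incremental stabilizability is not assumed. The result also holds for generic single-input control-affine systems with at least two states under fast sampling. Under a finite-order accessibility condition, it holds with $C\varepsilon^\alpha$ in place of $C\varepsilon$ for some $\alpha>0$.

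## I. Introduction

MPC computes each input from a finite-horizon optimal control problem, and terminal conditions are the usual way to obtain recursive feasibility and stability [2]. If the model is learned, these guarantees must tolerate its error. The Koopman framework is attractive here because finite-data error bounds are available for extended dynamic mode decomposition (EDMD) [3], [4].

Worthmann, Strässer, Schaller, Berberich, and Allgöwer [1] used such bounds to study practical stability of EDMD-based MPC with terminal conditions. Schimperna et al. [6] then proved asymptotic stability. Both works tighten the constraints as in [5], by an amount that grows exponentially along the horizon for unstable plants. Tubes based on incremental stabilizability [7] or contraction metrics [8], [9] avoid this growth. However, they require that every admissible trajectory can be tracked, which already fails for simple planar systems. Horizon-uniform stability and suboptimality bounds under plant-model mismatch are derived in [10].

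How much such schemes give away is a separate question. The natural benchmark is min-max control over all feedback policies [14], [15], which is intractable in general and may react to different errors with entirely different trajectories. Tube methods that optimize a feedback together with the nominal trajectory [11]–[13] stay near a single trajectory. Affine policies are optimal for certain scalar linear problems [16], but we know of no horizon-uniform comparison for constrained nonlinear plants.

In this article, we prove such a comparison for smooth plants with invertible state Jacobian and small model errors. Under a second-order rank condition, one tube suffices up to a constant factor in the error and one extra prediction step (Theorem IV.4). The condition is generic among discrete-time plants with any number of inputs (Theorem IV.6). Under fast sampling, it is also generic among single-input control-affine systems with at least two states (Proposition IV.7). It allows trajectories that no feedback can track.

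The proof adds an excitation of size $\sqrt\varepsilon$ to the inputs, chosen in the kernel of the linearized end-point map. This creates enough control authority to reject errors of size $\varepsilon$, yet moves the end point by only $O(\varepsilon)$. We present that displacement to the benchmark controller as a model error, so that the controller itself generates a trackable plan.

Perturbing a trajectory to make its linearization controllable is the idea of the return method [17] and of universal nonsingular controls [18]. Our second-order step is a form of Avakov's 2-regularity [19]. The genericity arguments are modeled on the theory of singular trajectories [20], [21]. The MPC scheme uses known ingredients [11]–[13], [22]; the contribution is the comparison theorem.

Section II introduces the plant and the surrogate, and Section III the scheme and the benchmark. Section IV contains the analysis. Section V gives an example, and Section VI concludes.

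**Notation:** We write $[i:j]=\{i,\dots,j\}$, $\mathcal B$ for the closed Euclidean unit ball, $\oplus$ for the Minkowski sum, and $S^\dagger$ for the pseudoinverse. Matrix norms are spectral norms, and adjoints are row vectors. For a matrix $G$ with $n+m$ rows, $G^x$ denotes its first $n$ rows. The Lie bracket is $[g,h]=Dh\,g-Dg\,h$.

## II. The plant and its Koopman surrogate

We consider the plant
$$x^+=f(z),\qquad z=(x,u)\in\mathbb Z:=\mathbb X\times\mathbb U, \tag{1}$$
where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact polytopes with the origin in their interiors. Throughout, $f$ is $C^2$ near $\mathbb Z$, $f(0,0)=0$, and $D_xf$ is invertible on $\mathbb Z$. Invertibility is automatic if $f$ results from
$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad g_0(0)=0, \tag{2}$$
by zero-order hold with period $\Delta t$.

For a $C^2$ dictionary $\Phi=(1,x,\psi_{n+1},\dots,\psi_M)$, SafEDMD [3] learns Koopman matrices $\widehat K_0,\widehat K_1,\dots,\widehat K_m$ for the inputs $0,e_1,\dots,e_m$. They define the predictor
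$$F(x,u)=\begin{bmatrix}0&I_n&0\end{bmatrix}\Big(\widehat K_0+\sum_{i=1}^m u_i(\widehat K_i-\widehat K_0)\Big)\Phi(x). \tag{3}$$
Unlike [1], and as in [9], we lift the state anew at each step. Only the following properties of $F$ are used.

**Assumption II.1 (Surrogate).** The map $F\in C^1(\mathbb Z,\mathbb R^n)$ has a $\Lambda$-Lipschitz derivative, and $\|F-f\|\le\varepsilon$ on $\mathbb Z$, where $\varepsilon>0$.

For (3), the first property follows from $\Phi\in C^2$. The second follows from the lifted error bound in [1, Sec. II], which holds with high probability for invariant dictionaries. Kernel EDMD provides uniform bounds without invariance [4], [6]. Our constants depend on $f$, and hence on $\Delta t$, so $\varepsilon$ must be made small at a fixed sampling period.

## III. EDMD-based tube MPC with terminal conditions

The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. As in [1], the terminal conditions refer to the plant; see [1, Sec. IV-B] for a data-driven design.

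**Assumption III.1 (Terminal conditions).** The function $V_f:\mathbb R^n\to[0,\infty)$ is locally Lipschitz with $V_f(x)\le c_f\|x\|^2$ on $\mathbb X$. For some $c>0$, the set $\mathbb X_f=\{V_f\le c\}$ lies in $\operatorname{int}\mathbb X$. There is $\mu:\mathbb X_f\to\mathbb U$ such that
$$V_f(f(x,\mu(x)))\le V_f(x)-\ell(x,\mu(x))\qquad\forall x\in\mathbb X_f. \tag{4}$$

In particular, $f(\cdot,\mu(\cdot))$ maps $\mathbb X_f$ into $\{V_f\le c'\}$ for some $c'<c$, a compact subset of $\operatorname{int}\mathbb X_f$.

**Definition III.2 (Admissible tube).** A tube of length $K\ge1$ consists of centers $\bar z_k=(\bar x_k,\bar u_k)$ and matrices $Y_k=\begin{bmatrix}S_k\\ M_k\end{bmatrix}\in\mathbb R^{(n+m)\times n}$ for $k<K$, together with $\bar x_K$ and $S_K\in\mathbb R^{n\times n}$. It is admissible for $\hat x$ if $\hat x\in\bar x_0+S_0\mathcal B$, $\bar x_K+S_K\mathcal B\subseteq\mathbb X_f$, and, for all $k<K$,
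$$\bar z_k+Y_k\mathcal B\subseteq\mathbb Z, \tag{5}$$
$$DF(\bar z_k)Y_k\mathcal B\oplus\rho_k\mathcal B\subseteq S_{k+1}\mathcal B, \tag{6}$$
where $\rho_k:=\varepsilon+\|F(\bar z_k)-\bar x_{k+1}\|+\frac\Lambda2\|Y_k\|^2$. Its cost is
$$\sum_{k=0}^{K-1}\max_{\bar z_k+Y_k\mathcal B}\ell+\max_{\bar x_K+S_K\mathcal B}V_f .$$
For $\hat x\in\mathbb X_f$, we also admit the empty tube, with length $0$ and cost $V_f(\hat x)$.

Put $D_k=DF(\bar z_k)Y_k$. Comparing support functions shows that (6) follows from
$$2D_kD_k^\top+2\rho_k^2I\preceq S_{k+1}S_{k+1}^\top. \tag{7}$$
The tubes constructed below satisfy this stronger condition.

Let $V_N(\hat x)$ be the least cost of an admissible tube of length at most $N$, or $\infty$ if there is none. A finite value is attained by compactness. The number of decision variables is linear in $N$.

**Algorithm III.3 (Tube MPC with horizon $N$).** At each time:

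1. Measure the state $\hat x$.
2. Compute an admissible tube of length $K\le N$ with cost $V_N(\hat x)$.
3. Apply $u=\bar u_0+M_0S_0^\dagger(\hat x-\bar x_0)$ if $K\ge1$, and $u=\mu(\hat x)$ if $K=0$.

**Definition III.4 (Min-max benchmark).** A controller maps each state history $y_0,\dots,y_k$ to an input $u_k$ or to the decision to stop. Its cost for a plant $\tilde f$ and the initial state $y_0=\hat x$ is
$$\sum_{k=0}^{K-1}\ell(y_k,u_k)+V_f(y_K)$$
if it stops at a time $K\le N$ with $y_K\in\mathbb X_f$ and $(y_k,u_k)\in\mathbb Z$ for all $k<K$. Otherwise its cost is $\infty$. We define $W_N(\hat x,\eta)$ as the infimum, over all controllers, of the worst-case cost over all continuous $\tilde f$ with $\|\tilde f-F\|\le\eta$ on $\mathbb Z$.

These controllers may be discontinuous, have memory, and learn online. Min-max feedback MPC for additive disturbances of norm at most $\eta$ has a value of at least $W_N(\hat x,\eta)$.

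## IV. Analysis of tube MPC and verification of the assumptions

A *segment* of length $L$ is a sequence $z_0,\dots,z_{L-1}$ with $x_{k+1}=f(z_k)$ and end point $x_L=f(z_{L-1})$. It is *admissible* if all $z_k\in\mathbb Z$. Write $Df(z_k)=[A_k\ B_k]$. A *singular adjoint* is a nonzero sequence $p_0,\dots,p_L$ with
$$p_k=p_{k+1}A_k,\qquad p_{k+1}B_k=0,\qquad k\in[0:L-1].$$
One exists exactly when the derivative $DE$ of the end-point map $E:(u_0,\dots,u_{L-1})\mapsto x_L$ is not onto. We use either of two assumptions.

**Assumption IV.1 (Second-order nondegeneracy).** There is $L$ with the following property. For every admissible segment of length $L$ and every singular adjoint, there is an interval $I=[i:j-1]$ such that $z_k\in\operatorname{int}\mathbb Z$ for $k\in I$ and the Hessian of $(u_k)_{k\in I}\mapsto p_jx_j$, with $x_i$ and $p_j$ fixed, has rank greater than $2n$.

The Hessian may be definite, so local controllability is not required. This assumption is verified in Subsection IV-C.

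**Assumption IV.2 (Accessibility of order $s$).** The map $f$ is $C^\infty$. There are $L$ and $s\ge2$ such that, at every admissible segment of length $L$, some derivative of $\det(DE\,DE^\top)$ with respect to the inputs, of order between $0$ and $s$, is nonzero.

This covers every $f$ that is analytic with invertible $D_xf$ on $\mathbb R^{n+m}$ and satisfies the accessibility rank condition [23], meaning that for each $x_0\in\mathbb X$ some input sequence makes $DE$ onto. Indeed, compactness gives a common $L$. The determinant is then a nonzero analytic function of the inputs, and compactness bounds its order of vanishing.

Both assumptions enter only through the following lemma, which is proved in Subsection IV-B.

**Lemma IV.3 (Excitation).** Put $\alpha=1$ under Assumption IV.1 and $\alpha=1/s$ under Assumption IV.2. There are $T\in\mathbb N$, $C_1\ge1$, and $a_0\in(0,1]$ with the following property. For every admissible segment $(z_k)$ of length $T$ and every $a\in(0,a_0]$, there are a segment $(\bar z_k)$ with $\bar x_0=x_0$ and matrices $G_k\in\mathbb R^{(n+m)\times n}$ such that:

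- **(E1)** $\|\bar x_T-x_T\|\le C_1a^{2\alpha}$, $\ \|\bar z_k-z_k\|\le C_1a^\alpha$, and $\|G_k\|\le C_1/a$.
- **(E2)** $G_0^x=0$ and $G^x_{k+1}=Df(\bar z_k)G_k$ for $k<T$, with $G_T^x=I_n$.
- **(E3)** For each $k<T$, either $\bar z_k\in(1-1/C_1)\mathbb Z$ or $\|\bar z_k-z_k\|+a^2\|G_k\|\le C_1a^{2\alpha}$.

### A. MPC closed-loop analysis

Part (i) of the next theorem is standard. Part (ii) is the main result.

**Theorem IV.4.** Let Assumptions II.1 and III.1 hold.

(i) Algorithm III.3 is recursively feasible, satisfies the constraints, and exponentially stabilizes the origin of (1) on $\{V_N<\infty\}$. Its accumulated stage cost is at most $V_N(\hat x)$. Moreover, $W_N(\hat x,\varepsilon)\le V_N(\hat x)$.

(ii) Let also Assumption IV.1 hold and put $\alpha=1$, or let Assumption IV.2 hold and put $\alpha=1/s$. There are $C,\varepsilon_0>0$, depending only on $f$, $\mathbb Z$, $\Lambda$, $\ell$, and the terminal conditions, such that
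$$V_{N+1}(\hat x)\le(1+C\varepsilon^{\alpha/3})\,W_N(\hat x,C\varepsilon^\alpha)+C\varepsilon^{\alpha/3} \tag{8}$$
for all $\varepsilon\le\varepsilon_0$, all $N$, and all $\hat x\in\mathbb X$. In particular, under Assumption IV.1,
$$\{W_N(\cdot,C\varepsilon)<\infty\}\subseteq\{V_{N+1}<\infty\}\subseteq\{W_{N+1}(\cdot,\varepsilon)<\infty\}.$$

*Proof.* (i) Let $x\in\bar x_k+S_k\mathcal B$ and $\xi=S_k^\dagger(x-\bar x_k)$. Then $\|\xi\|\le1$, and the input $\bar u_k+M_k\xi$ gives the pair $z=\bar z_k+Y_k\xi\in\mathbb Z$. By Taylor's formula and (6), every point within $\varepsilon$ of $F(z)$ lies in $\bar x_{k+1}+S_{k+1}\mathcal B$. Following one tube to its end therefore shows $W_N(\hat x,\varepsilon)\le V_N(\hat x)$.

If the optimal length is $K\ge2$, the shifted tube is admissible for the successor state. If $K\le1$, the empty tube is admissible for it. Using (4) when $K=0$, we obtain in all cases
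$$V_N(f(\hat x,u))\le V_N(\hat x)-\ell(\hat x,u).$$
This also gives $V_N(x)\ge\lambda_{\min}(Q)\|x\|^2$. Since $V_N\le V_f$ on $\mathbb X_f$ and $V_N$ is bounded where it is finite, it has a quadratic upper bound there. The claims follow.

(ii) Set
$$a=\gamma\sqrt\varepsilon,\qquad \delta=a^\alpha,\qquad \theta=C_4\delta^2,\qquad \eta=C_5\delta^2 .$$
The constants $\gamma\ge1$, $C_4$, and $C_5$ are fixed below, with $C_5$ chosen last, and $\varepsilon$ is then taken small. Note that $\varepsilon\le a^2\le\delta^2$. No constant depends on $N$, $\hat x$, or $F$.

Take any controller with finite worst-case cost $W$ at level $\eta$ and horizon $N$. We construct an admissible tube from it.

*Step 1: the centers.* Consider a history $y_0=\hat x,\dots,y_k$ in which $y_0,\dots,y_{k-1}$ are distinct and
$$\|y_{j+1}-F(y_j,u_j)\|\le\eta,\qquad j<k, \tag{9}$$
where $u_j$ are the inputs of the controller. This history is generated by a continuous $\tilde f$ with $\|\tilde f-F\|\le\eta$: add to $F$ bump functions with disjoint supports. Suppose that $y_k$ is also new and that the controller does not stop. Since $W<\infty$,
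$$k<N,\qquad (y_k,u_k)\in\mathbb Z,\qquad F(y_k,u_k)+\eta\mathcal B\subseteq\mathbb X. \tag{10}$$
The last inclusion holds because every point of the ball is a possible next state.

We build such a history together with reference states $\tilde x_k$, starting from $\tilde x_0=y_0=\hat x$. Given $u_k$, put $z_k=(\tilde x_k,(1-\theta)u_k)$.

- If $k+1$ is not a multiple of $T$, set $\tilde x_{k+1}=f(z_k)$.
- Otherwise, apply Lemma IV.3 to the completed block $z_{k+1-T},\dots,z_k$, and let $\tilde x_{k+1}$ be the end point of the modified block.

In both cases, choose $y_{k+1}$ within $\varepsilon$ of $\tilde x_{k+1}$ and different from all previous $y_j$. By (E1) and Assumption II.1,
$$\|\tilde x_{k+1}-F(y_k,u_k)\|+\varepsilon=O(\delta^2+\theta)\le\eta/2$$
if $C_5$ is large compared with $1+C_4$. Thus (9) persists, and (10) gives $\tilde x_{k+1}+\frac\eta2\mathcal B\subseteq\mathbb X$. Increasing $C_5$ if needed, we get $\tilde x_{k+1}\in(1-\theta)\mathbb X$. By induction,
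$$z_0\in\mathbb X\times(1-\theta)\mathbb U,\qquad z_k\in(1-\theta)\mathbb Z\quad(k\ge1). \tag{11}$$
In particular, each completed block is admissible, as the lemma requires.

End the construction at the first time $K$ at which the controller stops or $\|y_K\|\le\delta^{1/3}$. Then $K\le N$, $y_K\in\mathbb X_f$, and
$$\sum_{k<K}\ell(y_k,u_k)+V_f(y_K)\le W+c_f\delta^{2/3}. \tag{12}$$
If $K=0$, the empty tube suffices. Otherwise, take $\bar z_k$ and $G_k$ from Lemma IV.3 in the completed blocks. For the remaining $k<K$, put $\bar z_k=z_k$ and $G_k=0$. Finally, put $\bar x_K=\tilde x_K$ and $G_K=0$. Then $\bar x_0=\hat x$ and $\bar x_{k+1}=f(\bar z_k)$ for all $k<K$.

*Step 2: the cross sections.* Let $\Psi_{k,j}$ be the transition matrix of $D_xf$ along the centers. We cancel an error entering at time $j\in[1:K]$ during the next full block. Let $t$ be the first multiple of $T$ with $t\ge j$, and define, for $k\in[j:K]$,
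$$\Xi_{k,j}=\begin{cases}
\begin{bmatrix}\Psi_{k,j}\\0\end{bmatrix}-G_k\Psi_{t+T,j},& t\le k<t+T\le K,\\[2mm]
0,& k\ge t+T,\\[1mm]
\begin{bmatrix}\Psi_{k,j}\\0\end{bmatrix},&\text{otherwise.}
\end{cases}$$
By (E2), $\Xi^x_{j,j}=I$ and $\Xi^x_{k+1,j}=Df(\bar z_k)\Xi_{k,j}$. Moreover, $\Xi_{k,j}=0$ for $k-j\ge2T$.

Allowing more than $n$ columns for the moment, set $Y_0=0$ and
$$Y_k=5\varepsilon\begin{bmatrix}2^{k-1}\Xi_{k,1}&2^{k-2}\Xi_{k,2}&\cdots&\Xi_{k,k}\end{bmatrix},\qquad S_k=Y_k^x .$$
With a constant $C_2$ depending only on $f$ and $T$, we have
$$\|Y_k\|\le C_2\varepsilon(1+\|G_k\|)\le 2C_1C_2\sqrt\varepsilon/\gamma, \tag{13}$$
$$S_{k+1}S_{k+1}^\top=4\,Df(\bar z_k)Y_kY_k^\top Df(\bar z_k)^\top+25\varepsilon^2I. \tag{14}$$

*Step 3: admissibility.* Let $k<K$. If the first alternative of (E3) holds, (13) gives (5) for small $\varepsilon$. For all other $k$,
$$\|\bar z_k-z_k\|+\|Y_k\|\le(C_1+C_2+C_1C_2)\delta^2 .$$
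Choose $C_4$ such that $\theta\mathbb Z$ contains the ball of this radius. Then (5) follows from (11). For $k=0$, we also use that $\bar x_0=\hat x$ and $Y_0=0$.

Next, apply Taylor's formula to $F-f$ between $z$ and $z+\sqrt\varepsilon(z'-z)$, where $z,z'\in\mathbb Z$. It gives $\|D(F-f)(z)(z'-z)\|=O(\sqrt\varepsilon)$. Since $\mathbb Z$ contains a ball,
$$\|DF-Df\|\le C_3\sqrt\varepsilon\quad\text{on }\mathbb Z .$$
By (13), we can fix $\gamma$ such that $\frac\Lambda2\|Y_k\|^2\le\varepsilon$ and $\|D_k-Df(\bar z_k)Y_k\|\le\varepsilon$. Then $\rho_k\le3\varepsilon$, and
$$2D_kD_k^\top+2\rho_k^2I\preceq4\,Df(\bar z_k)Y_kY_k^\top Df(\bar z_k)^\top+22\varepsilon^2I .$$
Together with (14), this proves (7).

To return to $n$ columns, multiply $Y_k$, $k\ge1$, from the right by an orthonormal basis of the row space of $S_k$. This preserves $S_kS_k^\top$ and does not increase $Y_kY_k^\top$, so (5) and (7) persist.

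Finally, append one step with $\bar u_K=\mu(y_K)$. The matrix $Y_K$ has zero input rows and norm $O(\varepsilon)$, and $\|\bar x_K-y_K\|\le\varepsilon$. Hence (5) holds at $K$, because $\mathbb X_f\subset\operatorname{int}\mathbb X$. Put $\bar x_{K+1}=F(\bar z_K)$, and let $S_{K+1}$ be a multiple of $I$ of size $O(\varepsilon)$ satisfying (7). The last ellipsoid lies within $O(\varepsilon)$ of $f(y_K,\mu(y_K))$, and thus in $\mathbb X_f$.

*Step 4: the cost.* For $k<K$, the set $\bar z_k+Y_k\mathcal B$ lies within $O(\delta)$ of $(y_k,u_k)$, and $\|y_k\|>\delta^{1/3}$. The maximum of $\ell$ on it is therefore at most $(1+O(\delta^{2/3}))\,\ell(y_k,u_k)$. By (4), the appended step and the terminal cost add up to at most $V_f(y_K)+O(\varepsilon)$. With (12), we obtain
$$V_{N+1}(\hat x)\le(1+O(\delta^{2/3}))\,W+O(\delta^{2/3}).$$
Take the infimum over controllers. Since $\delta^2=\gamma^{2\alpha}\varepsilon^\alpha$ and $W_N$ is nondecreasing in the error level, (8) follows. ∎

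**Remark IV.5 (Scope).** The benchmark knows $F$ and a uniform error bound, but no bound on the derivatives of the error. The constants come from compactness arguments and are not explicit. The tube problem is nonconvex, and (8) concerns its global minimum.

### B. Construction of the excitation

*Proof of Lemma IV.3 under Assumption IV.1.* Put $T=nL$. Suppose that, for each $\nu\in\mathbb N$, the claim fails with $C_1=\nu$ for some admissible segment $z^\nu$ and some $a_\nu\le1/\nu$. Pass to a subsequence with $z^\nu\to z^*$. We show that a fixed constant works along a further subsequence, which is a contradiction.

Let $E_*$ be the end-point map at $z^*$, and let $\Psi$ be the transition matrix along $z^*$. For an input variation $v$, let $\zeta_k(v)$ be the first variation of $z_k^*$. The chain rule gives
$$D^2E_*(v,v')=\sum_{k<T}\Psi_{T,k+1}\,D^2f(z_k^*)\big(\zeta_k(v),\zeta_k(v')\big). \tag{15}$$

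Start with $\mathcal R_0=\operatorname{im}DE_*$. If $\mathcal R_{l-1}\ne\mathbb R^n$, choose $p\ne0$ annihilating $\mathcal R_{l-1}$. The adjoint with $p_T=p$ is singular, and it never vanishes because the $A_k$ are invertible. Assumption IV.1, applied to the $l$th group of $L$ steps, provides an interval $I_l$.

For each $\nu$, consider the variations supported in $I_l$ whose first state variation along $z^\nu$ vanishes after $I_l$. They are defined by $n$ linear equations, so they contain a subspace of codimension $n$ in $\mathbb R^{m|I_l|}$. Along a subsequence, these subspaces converge to a subspace $\mathcal N_l$ of codimension $n$.

A quadratic form that vanishes on $\mathcal N_l$ has rank at most $2n$. By (15), the Hessian of Assumption IV.1 agrees with $pD^2E_*$ on $\mathcal N_l$. Hence there is $v_l\in\mathcal N_l$ with
$$p\,q_l\ne0,\qquad q_l:=D^2E_*(v_l,v_l).$$
Choose $v_l^\nu\to v_l$ in the approximating subspaces, and set $\mathcal R_l=\mathcal R_{l-1}+\operatorname{span}q_l$. After at most $n$ rounds, we reach $\mathbb R^n$. The variations $\zeta(v_l)$ are supported in the disjoint intervals $I_l$, so (15) gives $D^2E_*(v_l,v_{l'})=0$ for $l\ne l'$.

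Define $\bar z^\nu$ by adding $a_\nu\sum_lv_l^\nu$ to the inputs of $z^\nu$. Every pair moves by $O(a_\nu)$. Outside $\bigcup_lI_l$, and at the end point, the first variation vanishes, so the displacement is $O(a_\nu^2)$. For $k\in\bigcup_lI_l$, we have $\bar z_k^\nu\to z_k^*\in\operatorname{int}\mathbb Z$.

Now drive the linearization along $\bar z^\nu$ from the zero state with two kinds of inputs.

- Take fixed inputs whose images under $DE_*$ form a basis of $\mathcal R_0$. Their responses are bounded, and their end points converge to this basis.
- Take the inputs $v_l^\nu/a_\nu$. Their responses are $O(1/a_\nu)$ in $I_l$. They are bounded outside $I_l$, where the response along $z^\nu$ vanishes. By Taylor's formula, their end points converge to $D^2E_*(\sum_{l'}v_{l'},v_l)=q_l$.

The matrix of these $n$ end points converges to an invertible matrix. Multiplying the responses by its inverse yields matrices $G_k$ satisfying (E1)–(E3) with $\alpha=1$ and a constant independent of $\nu$. ∎

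*Proof of Lemma IV.3 under Assumption IV.2.* Put $T=L$. By compactness, the Taylor polynomial of degree $s$ of $\det(DE\,DE^\top)$ has coefficient norm bounded away from zero, uniformly over admissible segments. By equivalence of norms, its largest absolute value on a ball of radius $\sigma\le1$ is at least a constant times $\sigma^s$. The remainder is $O(\sigma^{s+1})$.

Taking $\sigma=a^{2/s}$, we find an input perturbation of norm at most $a^{2/s}$ after which the determinant is at least a constant times $a^2$. Then $\|DE^\dagger\|=O(1/a)$. Let $G_k$ be the linearized response to the columns of $DE^\dagger$. All displacements are $O(a^{2/s})$, and $a^2\|G_k\|=O(a)=O(a^{2/s})$ because $s\ge2$. ∎

### C. Verification of second-order nondegeneracy

**Theorem IV.6.** Let $n,m\ge1$. Among the maps $f\in C^2(2\mathbb Z,\mathbb R^n)$ with $f(0,0)=0$ and $D_xf$ invertible on $\mathbb Z$, those satisfying Assumption IV.1 form an open and dense set.

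*Proof.* Admissible segments with normalized singular adjoints have convergent subsequences under $C^2$ convergence of $f$. Being interior and having rank greater than $2n$ are open conditions. This proves openness.

For density, put $\omega=2n+1$, $L_1=2n\omega$, and $L=(\omega+2)L_1$. Consider polynomial maps of degree at most $d$, where $d\ge3L+2$. By Hermite interpolation, their 2-jets at $L$ distinct points can be prescribed independently, apart from the value at the origin.

We describe each possible violation by a segment and an adjoint up to scaling, and count their *parameters*. For fixed parameters, we count the *conditions* on $f$, that is, the codimension of the maps realizing them. All these sets are semialgebraic. If the conditions outnumber the parameters, the maps concerned form a set of lower dimension [24, Sec. 2.8] and can be discarded. There are finitely many cases and polynomials are dense, so this proves the claim. If the pair $(0,0)$ occurs, we lose $n$ conditions but at least $n+m$ parameters, so this case needs no separate treatment.

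*Repetitions.* Form the connected directed graph whose $v$ vertices are the distinct states of a singular segment and whose $q$ edges are its distinct pairs $z_k$. There are $nv+mq+n-1$ parameters. The values of $f$ give $nq$ conditions. Given the matrices $A_k$, singularity at the first use of each edge gives $mq$ conditions on the $B_k$. The conditions exceed the parameters by $n(q-v-1)+1$. We may thus assume $q\le v$, so the graph has at most one cycle.

Suppose that both the first $L_1$ pairs and the last $L_1$ pairs contain a repetition. Each repetition gives a closed walk, which runs around the unique directed cycle. These two walks share a vertex, so the walk between them also stays on the cycle. Consequently, one of the following two cases occurs.

*Case 1: there are $L_1$ consecutive distinct pairs.* For this part of the segment, the parameters exceed the conditions from the dynamics and from singularity by $2n-1$. Split it into $2n$ intervals of length $\omega$. If Assumption IV.1 fails, each interval has a pair on a facet of $\mathbb Z$ or a singular Hessian, since $m\omega>2n$.

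A facet equation removes one parameter. A singular Hessian imposes one condition on the second derivatives at the pairs of that interval. To see this, choose $e\in\mathbb R^n$ with $p_ke\ne0$ for all $k$, and add $\frac t2e\|u-u_k\|^2$ to the jet at each $z_k$. This adds $t\operatorname{diag}\big((p_{k+1}e)I_m\big)$ to the Hessian, so its determinant is a nonzero polynomial in $t$. The $2n$ intervals contribute independently, and the conditions outnumber the parameters.

*Case 2: the segment runs at least $\omega$ times around a cycle of $q$ distinct pairs.* Let $p$ be the adjoint at the end of this stretch and $\mathbf A$ the monodromy matrix. Put $r=\dim\operatorname{span}\{p\mathbf A^i\mid i\ge0\}$. There are $(n+m)q+n-1$ parameters, and the values of $f$ give $nq$ conditions.

The relation $p\mathbf A^r\in\operatorname{span}\{p,\dots,p\mathbf A^{r-1}\}$ gives $n-r$ conditions on $\mathbf A$, and hence on one of its invertible factors. Each of the $q$ matrices $B_k$ is annihilated by $r$ independent covectors, which gives $rmq$ conditions. So far, the conditions exceed the parameters by $(r-1)(mq-1)\ge0$. If Assumption IV.1 fails, the last $\omega$ steps have a pair on a facet or a singular Hessian. As in Case 1, this increases the excess by one. ∎

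Sampled control-affine systems form a special subclass of maps, so we treat them separately. A *singular extremal* of (2) is a trajectory on $[0,1]$ with $(x,u)\in\mathbb Z$, together with a nonzero solution of $\dot p=-p(Dg_0+\sum_iu_iDg_i)$ such that $h_i:=p\,g_i(x)\equiv0$ for all $i\in[1:m]$. Put
$$b_i=p\,[g_0,[g_0,g_i]](x),\qquad \Gamma_{ij}=p\,[g_j,[g_0,g_i]](x).$$

**Proposition IV.7.** Let $g_i\in C^3(2\mathbb X)$ and $[g_i,g_j]=0$ for $i,j\ge1$. Suppose that every singular extremal has a time at which
$$x\in\operatorname{int}\mathbb X,\qquad\det\Gamma\ne0,\qquad-\Gamma^{-1}b\in\operatorname{int}\mathbb U. \tag{16}$$
Then Assumption IV.1 holds for all sufficiently small $\Delta t$. For $m=1$ and $n\ge2$, the hypothesis holds for an open and dense set of pairs $(g_0,g_1)$ with $g_0(0)=0$.

*Proof.* Suppose that Assumption IV.1 fails with $L=\lceil1/\Delta t\rceil$ along a sequence $\Delta t\to0$. Extend the violating segments and their normalized adjoints to continuous time. Along a subsequence, the inputs converge weakly and $x,p$ converge uniformly. The vectors
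$$\sigma_k:=(p_{k+1}B_k)^\top=\int_{k\Delta t}^{(k+1)\Delta t}h\,\mathrm dt$$
vanish, so the limit is a singular extremal. Choose $t_*\in(0,1)$ satisfying (16).

Since the input fields commute, $\ddot h=b+\Gamma u$ along any trajectory and adjoint. Hence
$$\sigma_{k+1}-2\sigma_k+\sigma_{k-1}=\Delta t^2\int\beta(t/\Delta t-k)\,(b+\Gamma u)\,\mathrm dt, \tag{17}$$
where the quadratic B-spline $\beta$ has integrals $\frac16,\frac46,\frac16$ over the three unit intervals of its support $[-1,2]$.

Center the index $k$ at $t_*$ and pass to a diagonal subsequence. The limit inputs satisfy $u_{k-1}+4u_k+u_{k+1}=6u_*$ for all integers $k$, where $u_*=-\Gamma^{-1}b$ at $t_*$. The only bounded solution is $u_k\equiv u_*$. Thus, for small $\Delta t$, an interval of $2n+3$ steps at $t_*$ lies in $\operatorname{int}\mathbb Z$.

On this interval, the $\sigma_k$ form the gradient of $p_jx_j$. With $x_i$ and $p_j$ fixed, the derivatives of $x(t)$ and $p(t)$ with respect to the inputs are $O(\Delta t)$. Differentiating (17) shows that the second differences of the block rows of the Hessian equal $\Delta t^3(\mathsf T\otimes\Gamma(t_*)+o(1))$. Here $\mathsf T$ is the $(2n+1)\times(2n+3)$ band matrix with rows $\frac16(1,4,1)$, which has full row rank. The Hessian therefore has rank at least $2n+1$, a contradiction.

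Now let $m=1$ and $n\ge2$. Openness follows from the same compactness of singular extremals. For density, let $g_0,g_1$ be polynomial, and suppose that a singular extremal never satisfies (16). We claim that there is an analytic singular extremal on some interval, possibly outside $\mathbb Z$, along which $\Gamma=0$ or one facet equation holds identically.

If $\Gamma\ne0$ somewhere, then $u=-b/\Gamma$ nearby, and the claim follows. Otherwise, let $\mathcal I$ be the ideal of polynomials in $(x,p)$ that vanish along the extremal, and write its dynamics as $X_0+uX_1$. If $X_1\varphi\notin\mathcal I$ for some $\varphi\in\mathcal I$, then $u=-X_0\varphi/X_1\varphi$ on a subinterval, so the extremal is analytic there. If not, $\mathcal I$ is invariant under $X_1$ and hence under $X_0$. The integral curve of $X_0$ through a point of the extremal then annihilates $\mathcal I$, which contains $h$ and $\Gamma$. This proves the claim.

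We count as in Theorem IV.6, using Taylor coefficients up to a large order $\kappa$ and polynomials of degree at most $d$, where $d\ge\kappa+3$. The terms $O(1)$ below do not depend on $\kappa$. Nonconstant curves are expanded at a time with $x\ne0$ and $\dot x\ne0$.

- *The curve $x$ is nonconstant and $g_1$ is tangent to it.* Then $g_0$ is tangent as well. Written as a graph, the curve has $(n-1)\kappa+O(1)$ parameters, while tangency gives $2(n-1)\kappa$ conditions.
- *The curve $x$ is nonconstant and $g_1$ is transversal at the chosen time.* Since $p\dot x$ is constant, the jets of $(x,p,u)$ have $2n\kappa+O(1)$ parameters. Use local coordinates in which the curve is the first axis. The equation $h=0$, the state equation, and the transversal adjoint equations prescribe, in turn, $\kappa$ coefficients of $g_1$, $n\kappa$ of $g_0$, and $(n-1)\kappa$ of the first transversal derivatives of $g_0$. A facet equation removes $\kappa$ parameters. The equation $\Gamma=0$ contains the term $-pD^2g_0(g_1,g_1)$ and prescribes $\kappa$ coefficients of a second transversal derivative. In either case the excess is $\kappa-O(1)$.
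- *The curve is a point $x\ne0$.* If $g_1(x)=0$, then $g_0(x)=0$, which gives $2n$ conditions against $n$ parameters. Otherwise $u$ is constant, and there are $2n$ parameters. Define $r$ as in Case 2 above, with $\mathbf A=Dg_0(x)+uDg_1(x)$. The equilibrium, the value of $r$, and $h\equiv0$ give $n+(n-r)+r=2n$ conditions. The facet equation or $\Gamma=0$ makes the excess positive.
- *The curve is the origin.* Then $(Dg_0(0),g_1(0))$ is uncontrollable, which is a proper algebraic condition.

In every case, the violating polynomial pairs form a set of lower dimension. ∎

## V. Example

The pendulum in [1] has no singular extremal, so Proposition IV.7 applies to it directly. To see the effect of singular extremals, consider
$$\dot x_1=u,\qquad\dot x_2=x_2+(x_1-1)^2-1$$
with $\mathbb X=[-2,2]^2$ and $\mathbb U=[-2,2]$. Fix a small $\Delta t$ with $1/\Delta t\in\mathbb N$. The linearization at the origin is controllable, so quadratic terminal conditions exist, and we take $\mathbb X_f\subset\{x_2\le1/2\}$. To isolate the conservatism of each design, let $F=f$, with only the error bound $\varepsilon$ known.

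In the coordinates $\xi=x_1-1$ and $y=x_2-1$, we have $\dot y=y+\xi^2$. Singular extremals have $\xi=0$, $u=0$, and $\Gamma=-2p_2\ne0$, and they do not remain on $\partial\mathbb X$. Thus Theorem IV.4 holds with $\alpha=1$. We compare three designs at the initial states $\hat x=(1,1-\sigma)$, $0<\sigma\le1/4$.

*Incremental stabilizability.* Any $y>0$ grows under every input. The equilibrium $(1,1)$ therefore cannot be tracked, and [7, Ass. 2] fails on $\mathbb Z$.

*Lipschitz tightening [5], [6].* At $x_1=-2$, the symmetric part of the Jacobian of the vector field has the eigenvalue $(1+\sqrt{37})/2>3$. The Euclidean Lipschitz constant of $f$ is thus at least $e^{3\Delta t}$, and nonempty tightened sets require $\varepsilon e^{3N\Delta t}=O(1)$. Since $y(t)\ge-\sigma e^t$, reaching $\mathbb X_f$ requires $e^{N\Delta t}\ge1/(2\sigma)$. Whatever the horizon, feasibility requires $\sigma$ to be at least of order $\varepsilon^{1/3}$.

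*Algorithm III.3.* Under errors of size $\eta$, the feedback $u=-\xi/\Delta t$ keeps $|\xi|\le\eta$ and gives $y^+=e^{\Delta t}y+O(\eta)$. If $\sigma$ exceeds a suitable multiple of $\eta$, then $y$ enters $[-1/2,-1/4]$.

Restart the clock there, and move $\xi$ from $0$ to $-1$ within three time units, using $u\in[-1,0]$. Without errors, the state ends at the origin exactly if
$$-y(0)=\int_0^\infty e^{-t}\xi(t)^2\,\mathrm dt .$$
The integral equals $2-4/e>1/2$ for the earliest move and $e^{-2}(2-4/e)<1/4$ for the latest. Convex combinations of the two inputs attain all intermediate values, and the resulting trajectories stay in $[0,1]^2$. For small $\eta$, these inputs reach $\mathbb X_f$ despite the errors, so $W_N(\hat x,\eta)<\infty$ for large $N$.

By Theorem IV.4, for small $\varepsilon$ and large $N$, Algorithm III.3 is feasible and stabilizing once $\sigma$ exceeds a constant multiple of $\varepsilon$.

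## VI. Conclusions and outlook

For generic smooth discrete-time plants with invertible state Jacobian, we showed that MPC with a single ellipsoidal tube recovers the domain of min-max feedback control and nearly its cost. For small errors, the price is one extra prediction step and a horizon-independent factor in the model accuracy. The same holds for fast-sampled control-affine systems with commuting input fields that satisfy (16), a generic condition for one input and at least two states. Under Assumption IV.2, the factor is replaced by a power of the error.

It remains open whether the exponent $1/s$ can be improved in general and whether $C$ can be chosen independently of $\Delta t$. Computing $C$ from data and treating predictions that stay in the lifted space, as in [1], are further natural problems.

## References

[1] K. Worthmann, R. Strässer, M. Schaller, J. Berberich, and F. Allgöwer, "Data-driven MPC with terminal conditions in the Koopman framework," in *Proc. IEEE CDC*, 2024.

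[2] L. Grüne and J. Pannek, *Nonlinear Model Predictive Control*. Springer, 2017.

[3] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "SafEDMD: A certified learning architecture tailored to data-driven control of nonlinear dynamical systems," arXiv:2402.03145, 2024.

[4] F. Köhne, F. Philipp, M. Schaller, A. Schiela, and K. Worthmann, "$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition," arXiv:2403.18809, 2024.

[5] D. Limón Marruedo, T. Alamo, and E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," in *Proc. IEEE CDC*, 2002.

[6] I. Schimperna, L. Bold, J. Köhler, K. Worthmann, and L. Magni, "Stability of data-driven Koopman MPC with terminal conditions," arXiv:2511.21248, 2025.

[7] J. Köhler, R. Soloperto, M. A. Müller, and F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021; extended version arXiv:1910.12081.

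[8] T. de Jong and M. Lazar, "Tube MPC for bilinear Koopman models using robust control contraction metrics," arXiv:2607.29538, 2026.

[9] Y. Higuchi and K. Sato, "Contraction-based model predictive control using bilinear Koopman realizations with proportional error bounds," arXiv:2609.34844, 2026.

[10] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

[11] M. E. Villanueva, R. Quirynen, M. Diehl, B. Chachuat, and B. Houska, "Robust MPC via min-max differential inequalities," *Automatica*, vol. 77, 2017.

[12] F. Messerer and M. Diehl, "An efficient algorithm for tube-based robust nonlinear optimal control with optimal linear feedback," in *Proc. IEEE CDC*, 2021.

[13] A. P. Leeman, J. Köhler, A. Zanelli, S. Bennani, and M. N. Zeilinger, "Robust nonlinear optimal control via system level synthesis," *IEEE Trans. Autom. Control*, 2025.

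[14] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[15] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[16] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, vol. 35, 2010.

[17] J.-M. Coron, *Control and Nonlinearity*. AMS, 2007.

[18] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[19] E. R. Avakov, "Extremum conditions for smooth problems with equality-type constraints," *USSR Comput. Math. Math. Phys.*, vol. 25, 1985.

[20] B. Bonnard and I. Kupka, "Generic properties of singular trajectories," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 14, 1997.

[21] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

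[22] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[23] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: A Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[24] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
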